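# Depth Measured in Mistakes: Self-Bounded Prediction Against All Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-bounded learners for prediction suffix trees have mistake bounds and space bounds that do not depend on the length of the sequence. We obtain guarantees of this kind against arbitrary deterministic finite automata, for binary sequences without side information. Let $L$ be the number of errors of the best $n$-state predictor in hindsight. For every $1\le k\le n$ we give a randomized online algorithm whose expected number of mistakes is at most

$$\Big(1+O\big(\sqrt{(\log n)/k}+(\log n)/k\big)\Big)L+n^{O(k)},$$

and whose memory and time per round are $n^{O(k)}$. A parameter-free version attains these mistake bounds for all $n$ and $k$ at once, with memory and time per round polynomial in the number of mistakes made so far. Thus a polynomial additive term buys a competitive ratio of $O(\log n)$, and a quasi-polynomial one buys any constant ratio above one. Assuming the hardness of sparse noisy linear equations (sparse LPN), we show that for $k$ between a large constant and $\mathrm{polylog}\,n$, no quasi-polynomial-time algorithm improves this trade-off except in the hidden constants.

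## 1 Introduction

A prediction suffix tree (PST) predicts the next symbol of a sequence from the most recent ones [16, 19]. Dekel, Shalev-Shwartz and Singer [6, 7] gave PST learners whose mistakes and memory are controlled by the loss and the complexity of the best tree, however long the sequence is. Suffix trees are a tractable substitute for general finite automata, the classical benchmark of universal prediction, and it is natural to ask for the same guarantee against that benchmark.

Known methods give parts of it. Weighted majority [15] over all $n$-state automata has a length-independent mistake bound, but takes time exponential in $n$. The efficient predictor of Feder, Merhav and Gutman [8] matches every automaton up to $o(T)$ mistakes on $T$ symbols, which says little when the automaton rarely errs. The short-window predictors of Sharan, Kakade, Liang and Valiant [17] likewise have an additive error per symbol. Kosoy [13] recently gave an efficient predictor that makes $O(z\log T)$ mistakes on a sequence with $z$ LZ77 factors. Against automata this yields a competitive ratio of $O(\log T)$, which is unbounded even for a fixed automaton.

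In this paper we remove the dependence on $T$. On round $t$ the learner predicts a bit and then observes $y_t\in\{0,1\}$. The sequence $y_1,\dots,y_T$ is arbitrary and fixed in advance, and $T$ is unknown to the learner. An *automaton* has a finite set of states, an initial state, a predicted bit for each state, and a deterministic transition function driven by the observed bit. We speak of the *mistakes* of the learner and the *errors* of an automaton. Let $M$ be the number of mistakes, and let $L_n$ be the least number of errors of an automaton with at most $n$ states. Logarithms are binary, $n\ge2$, and

$$\varphi(x)=x+\sqrt x .$$

Our main result is a single polynomial-time algorithm which satisfies

$$\mathbb E[M]\le\Big(1+C\,\varphi\Big(\frac{\log n}{k}\Big)\Big)L_n+n^{O(k)}\qquad\text{for all } n \text{ and all }1\le k\le n, \tag{1}$$

where $C$ is an absolute constant. For large $n$, three choices of $k$ give the following bounds.

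| Competitive ratio | Additive term |
|---|---|
| $O(\log n)$ | $n^{O(1)}$ |
| any constant above $1$ | $n^{O(\log n)}$ |
| $1+\varepsilon$, for $1/\mathrm{polylog}\,n\le\varepsilon\le1$ | $n^{O(\varepsilon^{-2}\log n)}$ |

Under the sparse LPN assumption of Sec. 5, each row is optimal for efficient algorithms, up to its hidden constants. To our knowledge, Eq. (1) is the first length-independent competitive bound for an efficient learner against all finite automata. We have not tried to optimize the exponents. Unlike [6], we allow no separate input stream. With arbitrary inputs, even error-free automata are cryptographically hard to learn [12].

Trees of bounded depth cannot serve as the hypothesis class here. Consider the sequence that cycles through all $z\in\{0,1\}^b$ and writes $0^D1z$ for each. An automaton with $n=(b+1)2^b$ states errs only on the marker $1$. When a PST of depth at most $D$ predicts a digit of $z$, it sees nothing but zeros, the marker and earlier digits of $z$. Over a full cycle it therefore misses half of the digits. This is a ratio of $b/2=\Omega(\log n)$, and $D$ is arbitrary.

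We make two changes. First, a context may contain loops, which let it span a periodic stretch of any length. Second, the learner looks back over a bounded number of *its own mistakes*, and not a bounded number of symbols. It cuts the sequence into phrases with a fixed number of mistakes each. We show that in almost every phrase the competitor errs at least $k$ times, whatever its state at the start of the phrase.

Several ingredients are borrowed. Paying $\log n$ per phrase for an unknown state goes back to [20, 8], and letting mistakes govern the growth of the model comes from [6, 7]. Suffix trees with loops were used in [11] to infer hidden state in deterministic environments. Our counters are updated by the Perceptron rule or by regret matching [10], truncated at zero as in [18] and applied to specialists [9, 5]. The lower bound adapts the noisy-parity sources of [17] to a competitor whose errors, and not its symbols, are the scarce resource.

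## 2 Contexts with Loops

A *piece* is a pair $(u,v)$ of possibly empty binary words of length at most $n$. An *$(n,k)$-pattern* is a list $\pi$ of $k$ pieces. It *matches* the words of the language

$$u_1v_1^+\,u_2v_2^+\cdots u_kv_k^+ ,$$

where $v^+$ stands for one or more copies of $v$. There are exponentially many patterns, but few of them match any one word.

**Lemma 1.** *Every word is matched by at most $(4kn^2)^{2k}$ patterns with $k$ pieces, which is at most $n^{10k}$ when $k\le n$. For $k\le n$, the patterns that match a growing word can be maintained online using at most $n^{26k}$ records of $O(kn)$ bits each, with $\mathrm{poly}(n)$ operations per record and symbol.*

*Proof.* Suppose that $w=u_1v_1^{m_1}\cdots u_kv_k^{m_k}$, and consider a nonempty subword of length at most $n$. Suppose it starts in a run $v_i^{m_i}$, but neither in the first $|v_i|$ nor in the last $n$ positions of the run. Then it lies inside the run and also occurs $|v_i|$ positions earlier. Hence every such subword occurs at one of at most $3kn$ starting positions.

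Including the empty word, $w$ thus has at most $4kn^2$ distinct subwords of length at most $n$. All $2k$ words in a pattern that matches $w$ are among them. This gives the first bound, and the second follows from $4kn^2\le n^5$.

For the online claim, a *record* consists of a list of $m\le k$ pieces and a word $z$ of length at most $2n$, such that $w=w'z$ for some $w'$ matched by the list. The empty list matches only the empty word. The desired patterns are the records with $m=k$ and $z$ empty.

When a symbol arrives, we append it to every $z$ and discard the records with $|z|>2n$. We then add every record obtainable by repeating two moves:

- If $z$ equals the word $v$ of the last piece, erase $z$.
- If $m<k$ and $z=uv$ for a piece $(u,v)$, append that piece and erase $z$.

Both moves produce valid records. Conversely, a record with nonempty $z$ arises by appending the new symbol. A record with empty $z$ arises from one of those by completing its last nonempty piece, or a repetition in that piece, and then adding empty pieces.

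Splitting $z$ into two words turns a record into a matching pattern with $m+1$ pieces. The number of records is therefore at most $(k+1)\big(4(k+1)n^2\big)^{2k+2}\le n^{26k}$. $\square$

For a fixed automaton, few patterns describe all the words on which it rarely errs.

**Lemma 2.** *Let $A$ be an automaton with at most $n$ states, started in a state $q$. There is a set $\Pi_q$ of at most $2(2n)^k$ $(n,k)$-patterns whose languages partition the words on which $A$ makes fewer than $k$ errors. All words matched by the same $\pi\in\Pi_q$ give the same number of errors $e_q(\pi)$ and the same next prediction $\sigma_q(\pi)$.*

*Proof.* While $A$ makes no error, its next state is a function of its current state. The error-free words leading from a state $p$ to a state $p'$, if there are any, therefore form a set $\{u\}$ or a set $\{u\}\cup uv^+$. Here $u$ leads to the first visit to $p'$, and $v$ leads from $p'$ to its first return. Thus $|u|\le n-1$ and $|v|\le n$.

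A word with $e<k$ errors factors uniquely as $x_0b_1x_1\cdots b_ex_e$, where the bits $b_i$ are the errors. Define its *signature* to be the list, for $i=0,\dots,e$, of the state reached after $x_i$ together with a flag telling whether $x_i$ is the word $u$ or lies in $uv^+$.

The signature determines each $b_i$, which is the opposite of the prediction made after $x_{i-1}$. It therefore determines the state in which each $x_i$ starts. The words with a given signature are exactly those of a language

$$u_0v_0^+\,(b_1u_1)v_1^+\cdots(b_eu_e)v_e^+ ,$$

where $v_i$ is taken to be empty if the flag says $x_i=u_i$. Padding with empty pieces gives an $(n,k)$-pattern. The signature fixes the number of errors and the final state, and there are at most $\sum_{e<k}(2n)^{e+1}\le2(2n)^k$ signatures. $\square$

## 3 Competing with Automata of a Known Size

We first assume that $n$ and $k$ are given. The algorithm has a randomized version, for which we set $\kappa=1$, and a deterministic version, for which we set $\kappa=2$. Let

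$$\lambda=5+2\lceil\log n\rceil,\qquad W=W(n,k)=\kappa k+\big\lceil6\sqrt{\lambda k}\,\big\rceil+3\lambda . \tag{2}$$

Time is divided into *epochs*, each ending with its $H$-th mistake. An epoch is divided into *phrases*, each ending with its $W$-th mistake. The last epoch, and the last phrase of each epoch, may be incomplete.

A *feature* is a tuple $(n,k,\pi,j)$. It is *active* on a round if the $(n,k)$-pattern $\pi$ matches the part of the current phrase seen so far, and the learner has made exactly $j$ mistakes on that part. Each feature $f$ has two integer counters, $R(f,0)$ and $R(f,1)$. Only nonzero counters are stored. Let $F_t$ be the set of active features, and let $s_t(\sigma)=\sum_{f\in F_t}R(f,\sigma)$.

- **Randomized rule.** Predict $\sigma$ with probability proportional to $s_t(\sigma)$, and predict $0$ if both sums vanish. After a mistake, add $1$ to $R(f,y_t)$ for every $f\in F_t$. After a correct prediction, subtract $1$ from every positive counter $R(f,1-y_t)$ with $f\in F_t$.
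- **Deterministic rule.** Predict a $\sigma$ that maximizes $s_t(\sigma)$. After a mistake, add $1$ to $R(f,y_t)$ and subtract $1$ from $R(f,1-y_t)$ for every $f\in F_t$.

We count drawing a uniform random integer as one operation.

```
initialize:  H = n^(100k),  P = {(n,k)}
           [ H = 1,  P = empty set ]
for each epoch do
    set all counters to zero
    start an empty phrase for each pair in P
    repeat until H mistakes have been made in this epoch
        collect the active features F_t of all pairs in P
        predict, receive y_t, and update the counters
        append y_t to the phrase of each pair
        each pair whose phrase has W(n,k) mistakes starts a new phrase
  [ H = 2H,  P = {(n,k) : n >= 2, 1 <= k <= n, n^(100k) <= H} ]
```

Figure 1: The base algorithm omits the bracketed lines. The self-bounded algorithm of Sec. 4 uses the bracketed initialization and executes the last line.

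**Theorem 1.** *Let $n\ge2$ and $1\le k\le n$. On every binary sequence, the base algorithm satisfies*

$$\mathbb E[M]\le\Big(\kappa+C\,\varphi\Big(\frac{\log n}{k}\Big)\Big)L_n+n^{100k},$$

*where $C$ is an absolute constant. It uses $n^{O(k)}$ bits of memory and $n^{O(k)}$ operations per round, regardless of $T$ and $L_n$.*

*Proof.* We first analyze one epoch, conditioned on everything that precedes it. For later use we assume only that

$$(n,k)\in P,\qquad H\ge n^{100k},\qquad |F_t|\le K:=H^{1/4}\ \text{ on every round}. \tag{3}$$

The base algorithm satisfies these conditions by Lemma 1.

*The counters stay small.* Let $m_t$ indicate a mistake on round $t$, and let $\ell_t(\sigma)$ indicate that $\sigma\ne y_t$. Define

$$r_t(\sigma)=\begin{cases}m_t-\ell_t(\sigma)&\text{for the randomized rule,}\\ m_t\,(1-2\ell_t(\sigma))&\text{for the deterministic rule.}\end{cases}$$

Both rules add $r_t(\sigma)$ to each active counter $R(f,\sigma)$, except that the randomized rule stops at zero. Write $\|R\|$ for the Euclidean norm of the vector of all counters when the epoch, or the sequence, ends. For every $f$ and $\sigma$, summing over the rounds of the epoch gives

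$$\sum_{t:\,f\in F_t}r_t(\sigma)\le R(f,\sigma)\le\|R\|. \tag{4}$$

We claim that

$$\mathbb E\,\|R\|^2\le2KH. \tag{5}$$

Put $s^+=s_t(y_t)$ and $s^-=s_t(1-y_t)$. Under the deterministic rule a mistake implies $s^+\le s^-$. It increases the squared norm by $2(s^+-s^-)+2|F_t|\le2K$, and other rounds change nothing.

Under the randomized rule, the change in the squared norm is the number of counters changed plus a linear term. The linear term is $2s^+$ after a mistake and $-2s^-$ otherwise. It vanishes if $s^+=s^-=0$. Otherwise a mistake has probability $s^-/(s^++s^-)$, so the linear term has conditional mean zero. The epoch contains at most $KH$ increments. It contains no more decrements than increments, because the counters are nonnegative. Since the epoch ends at a stopping time bounded by $T$, Eq. (5) follows.

*The choice of $W$.* Let $\eta=\min\{1/2,\sqrt{\lambda/k}\}$ and $\alpha=1+\eta$. Let $\beta=1-\eta$ for the randomized rule and $\beta=(1-\eta)/(1+\eta)$ for the deterministic rule. In both cases $\beta\ge1/3$. Checking the four values of $(m_t,\ell_t(\sigma))$ gives

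$$\alpha^{m_t}\beta^{\ell_t(\sigma)}\le1+\eta\,r_t(\sigma). \tag{6}$$

We also have

$$\alpha^W\beta^k\ge e^\lambda\ge32n^2. \tag{7}$$

For the randomized rule, use $\ln\alpha\ge\eta/(1+\eta)$ and $-\ln\beta\le\eta(1+2\eta)$. It then suffices that $W$ be at least

$$k(1+\eta)(1+2\eta)+\frac{(1+\eta)\lambda}{\eta}\le k+4\eta k+\frac{3\lambda}{2\eta}\le k+\frac{11}{2}\sqrt{\lambda k}+3\lambda,$$

and Eq. (2) ensures this. For the deterministic rule, $W$ is larger by $k$ and $\beta$ is smaller by a factor of $\alpha$, so the product in Eq. (7) is the same.

*Few phrases are cheap.* Fix an automaton $A$ with at most $n$ states. Call a complete phrase *cheap* if $A$, in its actual run, makes fewer than $k$ errors on it. Let $G$ be the number of cheap phrases in the epoch.

For each phrase and each state $q$, imagine running $A$ on the phrase from $q$. When the learner has made $j$ mistakes in the phrase and this run has made $e$ errors, give the run the weight

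$$Z=\begin{cases}\alpha^j\beta^e&\text{if } e<k,\\ 0&\text{if } e\ge k.\end{cases}$$

Each weight starts at $1$, and a weight that reaches $0$ stays there. By Lemma 2, $e<k$ holds before round $t$ exactly when a feature $(n,k,\pi,j)$ with $\pi\in\Pi_q$ is active, and this feature is then unique. In that case Eq. (6) shows that the change in $Z$ on the round is at most

$$\eta\,\alpha^j\beta^{e_q(\pi)}\,r_t(\sigma_q(\pi)).$$

The coefficient and the predicted bit depend only on $(q,\pi,j)$. We may therefore group the changes by feature, across all phrases of the epoch. By Eq. (4), the total change of all the weights is at most

$$\eta\sum_q\sum_{\pi\in\Pi_q}\sum_{j=0}^{W-1}\alpha^j\beta^{e_q(\pi)}\sum_{t:\,(n,k,\pi,j)\in F_t}r_t(\sigma_q(\pi))\ \le\ n(2n)^k\,W\alpha^W\|R\|. \tag{8}$$

Since $\lambda\le4n$, we have $W\le26n\le n^6\le H$. The epoch thus has at most $2H/W$ phrases, and the initial weights sum to at most $2nH/W$. Each cheap phrase has a run whose final weight is at least $\alpha^W\beta^k$, and all weights are nonnegative. Dividing by $\alpha^W\beta^k$ and using Eqs. (7) and (8), we obtain

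$$G\le\frac{H}{16nW}+n(6n)^k\,W\|R\|.$$

Let $M'$ and $L'$ be the numbers of mistakes and of errors of $A$ in the epoch. At most $L'/k$ complete phrases are not cheap, and at most one phrase is incomplete. Hence

$$M'\le\frac Wk L'+X,\qquad\text{where}\quad X=\frac H{16n}+W+n(6n)^k\,W^2\|R\|. \tag{9}$$

We have $n(6n)^kW^2\le n^{17k}\le H^{0.17}$, and Eq. (5) gives $\mathbb E\|R\|\le\sqrt2\,H^{5/8}$. The last two terms of $X$ therefore have total expectation at most $3H^{0.8}$. Since $H^{0.2}\ge n^{20}\ge16n$,

$$\mathbb E[X]\le\frac H{4n}. \tag{10}$$

*Summing over epochs.* Let $A$ attain $L_n$. At most $M/H+1$ epochs are started, and Eq. (10) holds conditionally on the start of each. Thus

$$\mathbb E[M]\le\frac WkL_n+\frac{\mathbb E[M]+H}{4n},$$

which implies $\mathbb E[M]\le(1+1/n)(W/k)L_n+H$. Because $\lambda\le9\log n$ and $1/n\le1/k$,

$$\Big(1+\frac1n\Big)\frac Wk\le\kappa+C\,\varphi\Big(\frac{\log n}k\Big). \tag{11}$$

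This proves the mistake bound.

A zero counter becomes nonzero only on a mistake. At most $2KH$ counters are therefore stored, each with a key of $O(kn)$ bits and a value of magnitude at most $H$. The phrase is represented by the records of Lemma 1. Keeping counters and records in balanced search trees gives the resource bounds. $\square$

The leading $2$ in the deterministic bound is unavoidable. A deterministic learner can be made to miss every bit, while one of the two constant predictors misses at most half of them.

## 4 Self-Bounded Learning Against Automata

The base algorithm needs the size of its competitor and a chosen point on the trade-off. Neither is essential. Different pairs $(n,k)$ can vote in the same prediction, because the other pairs enter the preceding proof only through the number of active features. The self-bounded algorithm doubles $H$ after each epoch and uses every pair that the current value of $H$ can afford.

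**Theorem 2.** *On every binary sequence, the self-bounded algorithm satisfies*

$$\mathbb E[M]\le\Big(\kappa+C\,\varphi\Big(\frac{\log n}{k}\Big)\Big)L_n+3n^{100k}$$

*simultaneously for all $n\ge2$ and $1\le k\le n$. If it has made $M_t$ mistakes before round $t$, then on that round it uses $O((M_t+1)^2)$ bits of memory and $(M_t+2)^{O(1)}$ operations.*

*Proof.* Every pair in $P$ has $k\le n\le H^{0.01}$, so $|P|\le H^{0.02}$. By Lemma 1, each pair contributes at most $H^{0.1}$ active features. Hence $|F_t|\le H^{0.12}$.

Fix $(n,k)$. Conditions (3) hold in every epoch with $H\ge n^{100k}$, and so do Eqs. (9) and (10). The earlier epochs contain at most $2n^{100k}-1$ mistakes in total.

An epoch with parameter $H$ starts after exactly $H-1$ mistakes. The parameters of all started epochs therefore sum to at most $2M+1$, and

$$\mathbb E[M]\le\frac WkL_n+2n^{100k}-1+\frac{2\,\mathbb E[M]+1}{4n}.$$

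Rearranging, and using $(1-\frac1{2n})^{-1}\le1+\frac1n$ with Eq. (11), gives the mistake bound.

The algorithm stores at most $2H^{1.12}$ counters and $H^{0.28}$ records, each of $O(H^{0.02}+\log H)$ bits. A round takes time polynomial in this amount. The resource bounds follow from $H\le M_t+1$. $\square$

Taking $k=1$ shows that the deterministic version never uses more than $O\big((L_n\log n+n^{100})^2\big)$ bits, for any $n$. In particular, if some automaton makes finitely many errors on an infinite sequence, the learner makes finitely many mistakes and its memory stays bounded.

## 5 Limits of Efficient Learning

With exponential time, randomized weighted majority attains the ratio $1+\varepsilon$ with an additive term of $O(\varepsilon^{-1}n\log n)$. A lower bound matching Thm. 2 must therefore be computational.

We use the sparse version of learning parity with noise (LPN). A *planted* sample is a pair $(a,\langle a,s\rangle\oplus e)$. Here $a$ is uniform among the vectors of weight $k$ in $\mathbb F_2^N$, the uniform secret $s\in\mathbb F_2^N$ is shared by all samples, and $e$ is an independent bit that equals $1$ with probability $\nu$. In a *null* sample the label is an independent fair bit.

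**Assumption (sparse LPN).** *There are constants $\gamma>0$ and $k_0$ with the following property. Let $k=k(N)$ be efficiently computable with $k_0\le k\le\mathrm{polylog}\,N$, and let $\nu=1/\lfloor\log N\rfloor$. No randomized algorithm running in time $2^{\mathrm{polylog}\,N}$ distinguishes $N^{\gamma k}$ planted samples from null samples with error at most $1/3$ for all large $N$.*

Assumptions of this type are widely used in cryptography, including at lower noise rates [1, 2]. See [3] for a survey and for reductions with growing $k$, and [14] for sum-of-squares lower bounds on the related refutation problem.

**Theorem 3.** *Under the sparse LPN assumption there are constants $c>0$ and $k_1$ such that the following holds. Let $k=k(n)$ be efficiently computable with $k_1\le k\le\mathrm{polylog}\,n$. No randomized learner that is given $n$ and runs in time $2^{\mathrm{polylog}(nT)}$ satisfies*

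$$\mathbb E[M]\le\Big(1+c\,\varphi\Big(\frac{\log n}k\Big)\Big)L_n+n^{ck} \tag{12}$$

*on all binary sequences for all large $n$.*

*Proof.* Let $c=\min\{1/480,\gamma/6\}$ and $k_1=\max\{k_0,8/\gamma\}$, and suppose such a learner exists. For large $N$, put

$$n=N^3,\qquad k=k(n),\qquad b=\lfloor\log N\rfloor,\qquad h=\big\lceil\sqrt{k/b}\,\big\rceil,\qquad B=\lceil n^{ck}\rceil .$$

*The sequence.* We concatenate $B$ blocks. Each is built from a fresh random vector $a$ of weight $k$ and from $b$ labels $z_1,\dots,z_b$. The block lists the $N$ bits of $a$ and then $h^2$ noisy copies of each label in turn. A copy equals its label with probability $(1+1/h)/2$, independently of everything else. The block has length at most $2N$.

In the planted case, $z_i=\langle a,s_i\rangle\oplus e_i$. The secrets $s_1,\dots,s_b$ are independent and shared by all blocks, and the noise bits have rate $\nu=1/b$. In the null case, the labels are independent fair bits.

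*The planted case.* Consider the automaton that stores its position in the block and the $b$ partial sums of the products $\langle a,s_i\rangle$. It has at most $2N\cdot2^b\le n$ states. It predicts $0$ throughout $a$, which costs $k$ errors, and it predicts $\langle a,s_i\rangle$ on the copies of $z_i$. It errs on a copy with probability $\frac12\big(1-(1-2\nu)/h\big)$. Its expected number of errors per block is therefore

$$\mu_1=k+\tfrac12b(h^2-h)+h\le3k .$$

The inequality is clear for $h=1$. For $h\ge2$ it follows from $bh^2\le4k$.

*The null case.* At each of the first $N-2k$ positions of $a$, the conditional probability of a $1$ is at most $1/2$, and any learner errs with at least that probability. These positions contribute at least $k(N-2k)/N\ge k-1$ expected mistakes.

Next let $d_j$ be the total variation distance between the laws of $j$ copies of the label $0$ and $j$ copies of the label $1$. The Bhattacharyya coefficient for one copy is $\sqrt{1-h^{-2}}$. Hence $d_0=0$, and for $j\ge1$,

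$$d_j\le\sqrt{1-(1-h^{-2})^j}\le\sqrt j/h .$$

After $j$ copies of a fair label, any learner misses the next copy with probability at least $(1-d_j/h)/2$. Since $\sum_{j<h^2}\sqrt j\le\frac23h^3$, the expected number of mistakes per block is at least

$$\mu_0=k-1+b\big(\tfrac12h^2-\tfrac13h\big).$$

*The gap.* Let $\Delta=bh/10$. For large $N$ we have $\mu_0-\mu_1=bh/6-h-1\ge\Delta\ge4$. Moreover, $\log n\le4b$, so

$$\frac{\Delta}{\mu_1}\ge\frac{bh}{30k}\ge\frac1{30}\max\Big\{\frac bk,\sqrt{\frac bk}\Big\}\ge\frac1{240}\,\varphi\Big(\frac{\log n}k\Big).$$

Averaging Eq. (12) over planted sequences gives

$$\mathbb E[M]/B\le\mu_1+\Delta/2+1\le\mu_0-1 .$$

The mean of $M/B$ is thus larger by at least $1$ in the null case than in the planted case.

*The distinguisher.* One trial takes $B$ fresh challenge samples and adds $\langle a,s'\rangle$ to their labels, for a fresh uniform $s'$. This preserves the null distribution. In the planted case it makes the secrets of different trials independent.

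The trial then picks $i$ uniformly from $\{1,\dots,b\}$ and builds one block from each sample. It uses the challenge label as $z_i$. It generates $z_1,\dots,z_{i-1}$ as planted labels with fresh secrets of its own, and $z_{i+1},\dots,z_b$ as fair bits. Finally it runs the learner and returns $M/(2NB)\in[0,1]$.

The number of planted labels in a block is $i$ for a planted challenge and $i-1$ for a null challenge. Telescoping over $i$, the mean output is larger by at least $1/(2Nb)$ for a null challenge.

Run $N^3$ trials on the challenge and $N^3$ trials on self-generated null samples. Answer "planted" if the two averages differ by more than $1/(4Nb)$. By Hoeffding's inequality, the probability of error is at most $4\exp(-N/(32b^2))=o(1)$. The number of challenge samples is

$$N^3B\le N^{4+3ck}\le N^{\gamma k},$$

and the running time is $2^{\mathrm{polylog}\,N}$. This contradicts the assumption. $\square$

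The three rows of the table in Sec. 1 correspond to three choices of $k$ in Thm. 3. A large constant $k$ shows that a polynomial additive term forces a ratio of $\Omega(\log n)$. Taking $k$ to be a small multiple of $\log n$, or of $\varepsilon^{-2}\log n$, gives the other two rows.

For constant ratios, nearly the same conclusion follows from the hardness of ordinary LPN, in which the vector $a$ is uniform in $\mathbb F_2^d$ and the noise rate is constant. The fastest known algorithm for that problem takes time $2^{O(d/\log d)}$ [4].

**Theorem 4.** *Fix $\rho\ge1$ and $0<\delta\le1$. Suppose that a learner that is given $n$ runs in time polynomial in $n$ and $T$, and satisfies $\mathbb E[M]\le\rho L_n+2^{O((\log n)^{2-\delta})}$ on all binary sequences. Then the decision version of ordinary LPN in dimension $d$, with noise rate $\nu=1/(10\rho)$, can be solved in time $2^{O(d^{1-\delta/2})}$.*

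*Proof.* Let $b=\lceil\sqrt{d/\nu}\,\rceil$, $k=\lceil\nu b\rceil$, $N=k2^b$ and $n=2^{3b}$. We use the blockwise encoding described in [3, Sec. 2.3]. Pad each sample vector to $kb$ bits, cut it into $k$ groups of $b$ bits, and replace each group by its indicator vector of length $2^b$. The result has length $N$ and weight $k$, and every parity of the original vector is a parity of the new one.

Build blocks as in Thm. 3, with $h=1$. For large $d$, the same automaton has at most $n$ states. In the planted case it makes $k+\nu b\le3\nu b$ expected errors per block. In the null case every learner makes at least $b/2$ expected mistakes per block.

Let the number of blocks $B=2^{O((\log n)^{2-\delta})}$ be at least the additive term. In the planted case, the learner then makes at most $0.3b+1\le b/2-1$ expected mistakes per block. The gap is again at least $1$, so the distinguisher of Thm. 3 applies. Its running time is polynomial in $n$ and $B$, and $\log n=O(\sqrt d)$. $\square$
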